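# On Reasoning Beyond Fact Extraction: The Threshold for Unlimited Multi-hop Inference Under Linguistic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

How many reasoning steps can be chained over facts that are known only through noisy text? We study this question in the meaning-graph model of Khashabi et al. (2019), for arbitrary graphs on $n$ concepts whose words have been grounded. Up to $\sqrt n$ hops, no algorithm does essentially better than extracting each fact separately and then searching. For the longest chains this is false, because the shape of the known facts reveals where a missing one belongs. We give a polynomial-time algorithm that uses this to support unlimited hops. As the noise rates tend to zero, it attains the least redundancy that any algorithm needs. That threshold is the exponent of a guessing game on trees. When spurious statements are rare enough, it equals the threshold with no spurious statements at all. The same method restores connectivity in any graph that has lost a random $\epsilon$ fraction of its edges, using $\tilde O((n\epsilon)^9)$ fact checks.

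## 1 Introduction

Multi-hop reasoning combines several facts into one conclusion. When the facts come from text, some are missing and others are invented, and these errors accumulate along the chain. Khashabi et al. (2019) modeled this with a hidden *meaning graph* observed through a noisy *linguistic graph*. They asked when two concepts within $d$ hops can be told apart from two disconnected concepts, and argued that a barrier appears at $d\approx\log n$.

Behind that question lies a more basic one. The obvious pipeline decides each fact from its own evidence and then searches the resulting graph, so its errors compound. **Is compounding a property of this pipeline, or of the problem?** We show that the answer depends on the length of the chain.

**Contributions.**

**1. A tight barrier for short chains.** For $3\le d\le\sqrt n$ and every noise model, one explicit quantity controls what any algorithm can do, and the obvious pipeline matches it (Theorem 1).

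**2. The threshold for unlimited hops.** We characterize the redundancy needed for chains of every length, and attain it in polynomial time (Theorem 2). It is strictly below what fact extraction needs (Theorem 3).

**3. Knowledge-base repair.** Random omissions in an arbitrary graph can be repaired with a number of fact checks that is polynomial in $n\epsilon$ and $\log n$ (Theorem 4).

## 2 Overview of the Approach

**(A) A guessing game.** An adversary chooses a tree and a path in it. One edge of the path is removed. A guesser sees the two pieces and must say where they were joined. Any single edge can be hidden perfectly, but the guesser can locate most edges of a very long path. Since noise strikes at random, this is what matters.

**(B) Repair.** Weak evidence for a fact is worthless if the fact is one of $n^2$ candidates. It is decisive if the fact was predicted in advance. Our algorithm starts from the facts with strong evidence. It then plays the guessing game at growing scales, and lowers the evidence required at the predicted places.

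### 2.1 Example

Suppose the well-supported facts form two long paths, starting at the two query concepts. A faintly supported fact that joins their far ends is probably true. An equally faint fact that joins their middles is probably noise. An adversary can add side branches as decoys, but decoys use up nodes and so shorten the chain. Our results quantify this trade-off.

## 3 Related Work

Khashabi et al. (2019) prove a possibility result for low noise and few hops. They also state that no algorithm succeeds once the noise exceeds order $\log n/(\lambda n)$ and $d>\log n$. That statement cannot hold in its stated generality (see Section 7).

Computing with noisy inputs was studied by Reischuk and Schmeltz (1991) and Feige et al. (1994). Fotakis et al. (2022) consider finding spanning trees. The closest result is that of Gu, Li and Xu (2025): $s$–$t$ connectivity takes $\Theta(n^2\log n)$ adaptive noisy queries. We borrow their use of uniform spanning trees for Theorem 1. Their bound leaves the constant factor open. In our setting that factor is the exponent of the tolerable noise, and it decides whether reasoning can beat extraction.

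Blum et al. (2025) study path finding from a partial knowledge graph with oracle access. They treat random and well-connected graphs, and show that one adversarially missing edge can force $\Omega(n)$ retrievals. Theorem 4 treats random omissions in arbitrary graphs.

The guessing game resembles root finding in random trees (Bubeck et al., 2017). We use Hölder's inequality as Arikan (1996) does for guessing, and our hard trees are a tilted variant of regenerative trees (Pitman and Winkel, 2009). Isolating errors scale by scale goes back to Gács (1986).

## 4 The Meaning-Language Interface

The meaning graph $G$ is an arbitrary undirected graph on $n$ concepts, each with $\lambda$ words. Two words of different concepts are linked with probability $p_+$ if the concepts are adjacent, and $p_-$ otherwise. A similarity metric reports whether two words are synonyms. It errs with probability $\varepsilon_+$ on synonyms and $\varepsilon_-$ on other pairs. All choices are independent.

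We assume that the words have been *grounded*, meaning that their partition into concepts is known. This only strengthens our impossibility results. For our algorithms, polynomially small $\varepsilon_\pm$ and a large enough $\lambda$ suffice to recover the partition (Appendix A).

The evidence about a pair of concepts is then the number of links between their words. Its law is
$$P=\mathrm{Bin}(\lambda^2,p_+)\ \text{ for edges},\qquad Q=\mathrm{Bin}(\lambda^2,p_-)\ \text{ for non-edges}.$$

## 5 Hypothesis Testing Setup

Fix two concepts $s,t$. The *advantage* of an algorithm for $d$ hops is
$$\min_{G:\ \mathrm{dist}(s,t)\le d}\mathbb P[\text{accept}]\;-\max_{G:\ s,t\text{ disconnected}}\mathbb P[\text{accept}].$$
Let $\mathrm{Adv}(d)$ be the best advantage of any algorithm. Unlimited reasoning is the case $d=n$.

Write $1-p_+=n^{-a_+}$ and $p_-=n^{-a_-}$. In the *low-noise regime*, both of these probabilities tend to zero, however slowly, and
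$$a_+/a_-\to\sigma\in(0,\infty),\qquad \lambda^2a_+\to r\in(0,\infty).$$
We call $r$ the *redundancy*: a true fact is never stated with probability about $n^{-r}$. Small $\sigma$ means that spurious statements are much rarer than omissions.

## 6 Main Results (Informal)

Formal statements are in Appendix B.

> **Theorem 1 (Impossibility Result; Informal).** For $3\le d\le\sqrt n$, reliable $d$-hop reasoning needs a single-fact classifier with miss rate $O(1/d)$ and false-alarm rate $O(1/n^2)$. A classifier with small enough constants in these rates also suffices.

In the low-noise regime with $\lambda\to\infty$, extraction handles $n^\delta$ hops at redundancy $\delta+2\sigma$. Theorem 1 says that this is optimal for $0<\delta\le1/2$. It is not optimal at $\delta=1$.

> **Theorem 2 (Possibility Result; Informal).** Let $r^*(\sigma)$ be the exponent of the guessing game. Above redundancy $r^*(\sigma)$, a polynomial-time algorithm reasons over any number of hops in every meaning graph. Below it, no algorithm does.

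> **Theorem 3 (Value of the Threshold; Informal).** We have $\frac12+2\sigma<r^*(\sigma)\le\max\{1,\frac79+2\sigma\}$. Moreover $r^*(\sigma)=1$ for $\sigma\le1/9$, and $r^*(\sigma)>1$ for $\sigma\ge1/7$.

Redundancy $1$ is needed even when $p_-=0$. So spurious statements cost nothing up to a critical ratio, which lies between $1/9$ and $1/7$.

> **Theorem 4 (Repair; Informal).** If an arbitrary graph loses each edge with probability $\epsilon$, then $\tilde O((n\epsilon)^9)$ fact checks decide whether $s$ and $t$ were connected. The exponent cannot be lowered to $7$.

## 7 Numerical Illustration

The table evaluates the redundancy thresholds as $\lambda\to\infty$.

| $\sigma$ | $\sqrt n$ hops, optimal | Unlimited hops, optimal | Unlimited hops, extraction |
|---|---|---|---|
| $1/9$ | $13/18$ | $1$ | $11/9$ |
| $1/2$ | $1.5$ | between $1.55$ and $1.78$ | $2$ |
| $1$ | $2.5$ | between $2.52$ and $2.78$ | $3$ |

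These numbers are exponents of $n$, so the gaps are polynomial factors in the probability that a fact goes unstated.

The results also apply at constant $\lambda$ with no grounding given. Take $\lambda=40$, $p_-=\varepsilon_\pm=n^{-1/2}$ and $1-p_+=n^{-1/18}$. Unlimited reasoning is then possible, although the noise is far above $\log n/n$.

## 8 Implications and Practical Lessons

For chains of moderate length, error compounding is intrinsic. Better worst-case guarantees require better single facts. For very long chains, verification effort should go where the known graph predicts a gap.

The results leave four things open.

- We have no closed form for $r^*(\sigma)$ when $\sigma>1/9$.
- We do not determine the threshold for lengths strictly between $\sqrt n$ and $n$.
- Since $r^*$ is defined by a limit superior, failure below it is proved for infinitely many $n$.
- Our algorithms need accurate grounding.

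## 9 Conclusion

Fact extraction is optimal up to $\sqrt n$ hops and suboptimal for unlimited hops. In the low-noise regime, the threshold for unlimited reasoning on all graphs is set by a single missing edge in a tree, and it can be reached in polynomial time.

---

# Supplemental Material

## A Definitions: The Guessing Game

A *spined tree* $T$ is a tree with a distinguished path $v_0,\dots,v_\ell$, its *spine*. Deleting all spine edges leaves the *bushes* $B_0,\dots,B_\ell$. Deleting one spine edge $e=v_{k-1}v_k$ leaves the *split* $(S,S')$, rooted at $v_0$ and $v_\ell$. The *position* of $e$ is $|S|$. A *window* of length $M$ is a set of $M$ consecutive integers. In a rooted tree, $S_x$ denotes the *descendant subtree* of $x$.

> **Definition.** A *guesser* $w$ assigns to each pair $(S,S')$ of rooted trees nonnegative weights on $S\times S'$ of total at most $1$, invariantly under isomorphism. For a spine edge $e$, let $w(e)$ be the weight of its two endpoints in its split. Set
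> $$\Phi_\sigma(m)=\min_w\max_{|T|\le m}\sum_{e\in\text{spine}}w(e)^{-\sigma},\qquad r^*(\sigma)=\limsup_{m\to\infty}\frac{\log\Phi_\sigma(m)}{\log m}.$$

The *density* of $e$ is $D(e)=|S||S'|w(e)$. The *load* of a set of spine edges is the sum of $D(e)^{-\sigma}$ over the set. The uniform guesser has $D=1$. Averages of guessers are guessers. For a random guesser and any event $\mathcal E$, Jensen's inequality gives
$$(\mathbb E D(e))^{-\sigma}\le\mathbb P[\mathcal E]^{-1-\sigma}\,\mathbb E\big[D(e)^{-\sigma}\mathbf 1_{\mathcal E}\big].\tag{1}$$

For $0<\xi<1$, integration by parts gives the Beta integral
$$g(\xi):=\int_0^\infty\Big[\big(1+y^{-2/(1+\xi)}\big)^\xi-1\Big]dy=\frac{\xi\,\Gamma\big(\frac{1-\xi}2\big)^2}{\Gamma(1-\xi)}.$$
We use the values $g(2/9)=0.973\ldots<1$ and $g(1/7)=0.552\ldots>1/2$.

**Remark (grounding).** Suppose $\varepsilon_\pm\le n^{-c}$ for a constant $c\in(0,1]$. Put $k=\lceil5/c\rceil$ and suppose $4k\le\lambda=n^{o(1)}$.

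A set of $k$ words meeting $j\ge2$ concepts contains at least $(j-1)k/2$ non-synonym pairs. The expected number of such cliques in the similarity graph is therefore at most $n^{j-2.5(j-1)+o(1)}=o(1)$. Also, with probability at least $1-n(\lambda^2n^{-c})^k=1-o(1)$, every concept misses fewer than $k$ synonym pairs. The concepts are then the components of the union of all $k$-cliques, which can be found in polynomial time.

## B Main Results (Formal)

The first result allows any distributions $P,Q$ on a finite set, observed independently for all pairs.

> **Theorem 5 (formal Theorem 1).** Let $z(d)=\sum_x\min\{dP(x),\,n^2Q(x)\}$. There is an absolute constant $C$ such that, for $3\le d\le\sqrt n$,
> $$1-z(d)\le\mathrm{Adv}(d)\le C/\sqrt{z(d)}.$$
> Extraction followed by search attains the lower bound, for every $d$.

> **Theorem 6 (formal Theorem 2).** In the low-noise regime:
>
> (a) If $r>r^*(\sigma)$, a randomized polynomial-time algorithm has advantage $1-o(1)$ for $d=n$.
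>
> (b) If $r<1$, or if $r+\limsup a_+<r^*(\sigma)$, then $\liminf\mathrm{Adv}(n)=0$.

If $\lambda\to\infty$ then $a_+\to0$, and the two parts match. For constant $\lambda$ they locate the critical $\lambda^2$ to within $1$.

> **Theorem 7 (formal Theorem 3).** For every $\sigma>0$,
> $$\sup_{0<\alpha<1}\big(\alpha+2\sigma\sin\pi\alpha\big)\le r^*(\sigma)\le\max\{1,\tfrac79+2\sigma\}.$$
> Also $r^*(\sigma)>1$ for $\sigma\ge1/7$.

> **Theorem 8 (formal Theorem 4).** Let $H$ be obtained from an unknown $G$ by deleting each edge independently with probability $\epsilon\in[1/n,1/2]$. Given $H$, one can decide $s$–$t$ connectivity in $G$ with probability $0.9$ using $O((n\epsilon)^9\log^{10}n)$ queries "is this pair an edge of $G$?". No algorithm achieves $(n\epsilon)^7n^{o(1)}$ queries for all such $\epsilon$.

## C Proofs: Possibility of Unlimited Reasoning

We first build guessers, and then turn any good guesser into an algorithm for all graphs.

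### C.1 An explicit guesser

> **Lemma 9.** For $\sigma\ge1/9$, a polynomial-time guesser has load $O(m^{7/9})$ on every spined tree with $m$ vertices.

*Proof.* Put $\xi=2/9$, $\beta=2/(1+\xi)$ and $\phi(y)=(1+y^{-\beta})^\xi$.

Guess one endpoint by walking down from the root. At a vertex $x$, divide $S_x$ into $\{x\}$ and the child subtrees. Choose a part of size $a$ with probability
$$\frac{a^\beta}{a^\beta+(|S_x|-a)^\beta},$$
and stop if the part is $\{x\}$. Since $\beta\ge1$, each denominator is at least the sum of the $\beta$-th powers of all part sizes. So these probabilities sum to at most $1$.

Let $m_i=|B_0|+\dots+|B_{i-1}|$. Let $w_i$ be the probability that the walk on these $i$ bushes stops at $v_{i-1}$. With $C=1/(1-g(\xi))$, we claim that
$$\sum_{i\le k}w_i^{-\xi}\le Cm_k\quad\text{for all }k.\tag{2}$$

Use induction on $k$, over all bush sequences. Put $c=|B_0|$. Then $w_1^{-\xi}\le c^{\beta\xi}\le c$. For $i\ge2$, the term $w_i^{-\xi}$ equals $\phi((m_i-c)/c)$ times the corresponding term for the sequence $B_1,B_2,\dots$. Since $\phi$ decreases, summation by parts and the induction hypothesis give
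$$\sum_{i\le k}w_i^{-\xi}\le c+C\int_0^{m_k-c}\phi(x/c)\,dx\le c+C\big(m_k-c+g(\xi)c\big)=Cm_k.$$

Summing (2) by parts once more gives $\sum_i(m_iw_i)^{-\xi}\le C\int_0^mx^{-\xi}dx=O(m^{7/9})$. Now guess the two endpoints independently. By Cauchy–Schwarz, $\sum_eD(e)^{-1/9}=O(m^{7/9})$. Averaging with the uniform guesser makes $D\ge1/2$, which extends the bound to all $\sigma\ge1/9$. ∎

### C.2 Optimal guessers in polynomial time

> **Lemma 10 (localization).** Let $M\ge2$, and let $w$ have load at most $F$ on trees with at most $3M$ vertices. Then some guesser has load $O(F+1)$ on the edges in any window of length $M$, in a tree of any size. The implied constant depends only on $\sigma$.

*Proof.* Mark each vertex independently with probability $1/M$. For each pair of maximal unmarked descendant subtrees $X\subseteq S$ and $X'\subseteq S'$, use the weights of $w$ on $(X,X')$, multiplied by $|X||X'|/(|S||S'|)$. This preserves densities. Average over the marks, and then average with the uniform guesser.

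Number the vertices of $T$ bush by bush, and fix a window. Consider the event that no vertex numbered in the window is marked, and that each adjacent block of $M$ numbers contains a mark or runs past an end of $T$. It has probability at least $1/16$.

On this event, the bushes between the first and last edges of the window lie in one maximal run $T_1$ of unmarked bushes, and $|T_1|\le3M$. Every other edge of the window receives its $w$-density in $T_1$. Apply (1) to those edges, and use the uniform guesser for the first and last. ∎

> **Lemma 11.** If $\Lambda'>\max\{1/2,\ r^*(\sigma)-2\sigma\}$, a polynomial-time guesser has load $O(m^{\Lambda'})$ on trees with $m$ vertices.

*Proof.* Choose $\Lambda\in[1/2,\Lambda')$ with $\Phi_\sigma(m)=O(m^{\Lambda+2\sigma})$. Let $K\le R=16^J$ be large constant powers of $16$. For each power $m$ of $16$, we build a guesser with a load bound $F(m)\ge1$ on trees of size at most $m$. For $m\le R$ we use the uniform guesser. For $m>R$, put $M_j=16^jm/R$ for $0\le j\le J$.

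*Edges near the ends.* Edges with $\min(|S|,|S'|)\le m/K$ lie in two windows of length $m/K$. Lemma 10 handles them with load $O(F(16m/K))$. Call the remaining edges *central*. Let $w^0$ be the guesser of Lemma 10 for windows of length $M_0$. Its load per window is $F^0=O(F(16m/R))$.

*Regular edges.* Let $1\le j\le J$. Going left from an edge $e$, collect consecutive bushes until their total size reaches $M_{j-1}$. Then collect a second such group. Do the same on the right. Call $e$ *$j$-regular* if all four groups exist and contain no bush larger than $M_j$. Each group then has size in $[M_j/16,\,2M_j]$.

We claim that the $j$-irregular edges of a window of length $M_j$ lie in four windows of length $M_{j-1}$. No bush larger than $M_j$ lies between two edges of the window. So all its edges share the same nearest obstacle on the left, which is either such a bush or the end of the spine. Form two groups going right from this obstacle. Any edge of the window beyond both groups has its two left groups. The other edges lie in two windows of length $M_{j-1}$. The right side is symmetric, which proves the claim.

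By iteration, the edges of a window of length $M_j$ that are irregular at all levels $1,\dots,j$ lie in $4^j$ windows of length $M_0$. In particular, $w^0$ has load at most $4^JF^0\le R^\Lambda F^0$ on the edges that are never regular.

*The level-$j$ guesser.* Mark each vertex with probability $1/M_j$. If there are more than $R_j=8m/M_j$ marks, assign no weight.

A *junction* of $S$ is the lowest common ancestor of two distinct marks. The junctions form a rooted tree under ancestry. Attach a new leaf to each childless junction, and call the result $\bar S$. Define $\bar S'$ likewise, and assign no weight if either is empty. Apply to $(\bar S,\bar S')$ a guesser $\bar w$ that attains $\Phi_\sigma(3R_j)$. When it selects the new leaves below junctions $x$ and $y$, apply $w^0$ to $(S_x,S'_y)$.

To analyze this, let $\bar T$ be the path through the spine vertices of the marked bushes. Each of its vertices carries the off-spine junctions of its bush, with their new leaves. Then $|\bar T|\le3R_j$.

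For a $j$-regular edge $e$, let $\mathcal E_e$ be the event that each of its four groups has exactly one mark and that there are at most $R_j$ marks in all. This event has probability at least an absolute constant.

On $\mathcal E_e$, the spine vertex $x$ of the second-last marked bush of $S$ is a childless junction. Its new leaf stands for the spine vertex of the last marked bush. The same holds in $S'$. Hence $(\bar S,\bar S')$ is the split of $\bar T$ at an edge $\bar e$. Moreover $(S_x,S'_y)$ is the split at $e$ of a subtree that depends only on $\bar e$ and the marks. That subtree has size at most $8M_j$. If $e$ is central, its density is therefore at least
$$\frac{(m/K)^2}{16M_j^2}\;\bar w(\bar e)\,D^0(e),$$
where $D^0$ is the density of $w^0$ in the subtree.

For each $\bar e$, the edges whose first regular level is $j$ lie in $O(4^j)$ windows of length $M_0$. Average over the marks and apply (1). The central edges whose first regular level is $j$ then have load
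$$O_K\big((M_j/m)^{2\sigma}\,\Phi_\sigma(3R_j)\,4^jF^0\big)=O_K\big((m/M_j)^\Lambda4^jF^0\big)=O_K(R^\Lambda F^0),$$
where we used $\Lambda\ge1/2$.

*Recursion.* Give weight $1/2$ to the guesser for the ends. Share the rest equally among $w^0$ and the $J$ levels. We can then take
$$F(m)\le C_1F(16m/K)+C_2(K)\,(J+1)^{1+\sigma}R^\Lambda F(16m/R),$$
where $C_1$ does not depend on $K$ or $J$. Choose $K$ large and then $J$ large. Induction gives $F(m)=O(m^{\Lambda'})$. On a given split, use the least power $m\ge|S|+|S'|$.

*Running time.* Tabulate the weights for all pairs of descendant subtrees and each of the $O(\log m)$ sizes. The average in Lemma 10 is a sum over such pairs with explicit coefficients. The level-$j$ average ranges over sets of at most $8R$ marks. The guessers $\bar w$ are tables of constant size. ∎

### C.3 From guessers to arbitrary graphs

Each pair $e$ has an independent *score* $Y_e\in[0,\infty]$, where small means well supported. Fix a guesser $w$ with load $O(m^\Lambda)$, where $\Lambda\ge1/2$.

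Let $H$ be a graph and $Z$ a set of vertices, called *landmarks*. A component is *anchored* if it contains a landmark. A *twig* is a connected landmark-free set, inside an anchored component, with exactly one leaving edge. Two twigs are nested or disjoint. We view a twig as a rooted tree by taking its minimum spanning tree under a fixed order on pairs, rooted at the endpoint of the leaving edge.

For each ordered pair of maximal twigs $S,S'$ in different components, put on $S\times S'$ the weights of $w$ multiplied by $|S||S'|/n^2$. Let $\omega_{H,Z}(e)$ be the total weight on the pair $e$. Then $\sum_e\omega_{H,Z}(e)\le1$.

> **Algorithm Repair**, with parameter $\eta$ and $L=\lceil2\log_2n\rceil$.
>
> 1. Let $Z_0$ contain all vertices. Form $Z_{i+1}$ from $Z_i$ by keeping $s$ and $t$, and keeping each other landmark independently with probability $1/2$.
> 2. Let $H_0=\{e:Y_e\le\eta/n^2\}$.
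> 3. At stage $i=0,\dots,L$, let $H_{i+1}=H_i\cup\{e:Y_e\le\eta\,\omega_{H_i,Z_i}(e)\}$.
> 4. Accept if $s$ and $t$ are connected in $H_{L+1}$.

The *clean run* is the run in which all non-edges have score $\infty$. It never accepts wrongly.

> **Proposition 12.**
>
> (a) If non-edges satisfy $\mathbb P[Y_e\le y]\le y$ for all $y$, the run differs from the clean run with probability at most $(L+2)\eta$.
>
> (b) Suppose edges satisfy $\mathbb P[Y_e>y]\le\theta y^{-\sigma}$ for all $y$, and put $\zeta=\theta(n^2/\eta)^\sigma$. If $s,t$ are connected in $G$, the clean run rejects with probability $O(\zeta n^\Lambda\log n+1/n)$.

Part (a) is a union bound, because the thresholds of the clean run are independent of the scores of non-edges. For (b) we work in the clean run and need two lemmas.

An edge of $G$ is *live* at stage $i$ if it joins different $Z_i$-anchored components of $H_i$. It *survives* stage $i$ if it joins different $Z_i$-anchored components of $H_{i+1}$. Only live edges are added. Hence survivors of stage $i$ are live at stage $i$, and edges live at stage $i+1$ survive stage $i$.

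Two edges are *parallel* in a graph if they join the same two components. For $i<L$, two survivors of stage $i$ *collide* if both of the following hold:

- They are not parallel in $H_{i+1}$.
- Some set that avoids $Z_{i+1}$, is connected in $H_{i+1}$, and has at most one leaving edge in $H_{i+1}$, contains an endpoint of each.

> **Lemma 13.** Suppose $s,t$ are connected in $G$ and there are no collisions. If the run rejects, some edge survives stage $L$.

*Proof.* We show by induction that $H_i$ together with the live edges connects $s$ to $t$. This holds for $i=0$. If it holds for $i$, then $H_{i+1}$ together with the survivors connects them. Take a simple path through the components of $H_{i+1}$. Each interior component meets two non-parallel survivors, so it contains a landmark of $Z_{i+1}$. Thus the edges of this path are live at stage $i+1$. The case $i=L$ gives the lemma. ∎

> **Lemma 14 (insertion).** Suppose $e$ survives stage $i$, and there are no collisions at stages before $i$. Then the run with $Y_e$ set to $0$ has graphs $H_j+e$ for all $j\le i+1$. It also has no collisions at stages before $i$.

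*Proof.* For $j\le i$, the edge $e$ lies on a simple path between two landmarks of $Z_j$ in $H_j+e$. So a $Z_j$-free set with at most one leaving edge in $H_j+e$ contains no endpoint of $e$. Consequently the twigs of $H_j+e$ are exactly the twigs of $H_j$ that avoid the endpoints of $e$.

Assume the new run has reached $H_j+e$ with $j\le i$, and consider another edge $f$.

- If $f$ is not live in the old run, neither run adds it.
- If $f$ is parallel to $e$ in $H_j$, it is not live in the new run. The old run does not add it either, since $e$ survives.
- Otherwise $f$ is live in both runs. For $j=0$ there are no twigs. For $j\ge1$, the edges $e,f$ did not collide at stage $j-1$, so no twig contains an endpoint of each. The maximal twigs at the endpoints of $f$ are thus unchanged, and so is its weight.

Hence the new run reaches $H_{j+1}+e$.

Now take $j<i$. Non-parallel survivors of stage $j$ in the new run are non-parallel survivors in the old run. By the first paragraph, a set witnessing their collision avoids the endpoints of $e$. It would therefore witness a collision in the old run. ∎

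*Proof of Proposition 12(b).* We may assume $\zeta\le1/2$ and $\zeta n^\Lambda\log n\le1$.

**Step 1: chains.** Fix a stage $i$, and use the landmarks $Z_i$. A *link* is a bridge with landmarks on both sides. A *chain* is a class of links that split the landmarks of their component in the same way. The links of a chain lie along a path. The vertices between its first and last links form its *interior* $I$. Interiors are landmark-free, and different chains have disjoint interiors.

For a link $e$ of $H_i$, put
$$c(e)=\max\{1,\ n^2\omega_{H_i-e,Z_i}(e)\}^{-\sigma}.$$
Suppose $e$ is neither first nor last in its chain. Then the maximal twigs of $H_i-e$ at its endpoints are the two parts of $I$. They form a split of the minimum spanning tree of $I$, whose spine runs between the first and last links. So the sum of $c$ over the chain is at most $2+O(|I|^\Lambda)$. There are at most $n$ chains and $2\Lambda\ge1$, so
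$$\sum_{\text{chains}}\Big(\sum_{e\in\text{chain}}c(e)\Big)^2=O(n^{2\Lambda}).\tag{3}$$

Call $e$ a *common link* if it is a link of both $H_i$ and $H_{i+1}$. Let $e,e'$ be common links in one chain of $H_{i+1}$. In $H_i$, the side of $e$ facing $e'$ can reach a landmark only through $e'$. So $e,e'$ also lie in one chain of $H_i$. Therefore (3) also holds for common links grouped by the chains of $H_{i+1}$.

**Step 2: the first collision.** Let $\mathcal C_i$ be the set of pairs of common links $\{e,f\}$ with the following property. Some $Z_{i+1}$-free connected set $X$ in $H_{i+1}$ has as its leaving edges $e$, $f$ and at most one more.

Suppose the first collision is between $e$ and $f$, at stage $i$. They are not parallel, so $f$ still survives after $e$ is inserted. Applying Lemma 14 twice, the run with $Y_e=Y_f=0$ has graphs $H_j+e+f$ for $j\le i+1$. In that run, $\{e,f\}\in\mathcal C_i$.

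The run with only $e$ inserted has graph $H_i+e$ at stage $i$, and it does not add $f$. Hence $Y_f>\eta\,c(f)^{-1/\sigma}/n^2$, where $c$ is computed in the run with both edges inserted. The same holds for $e$. That run is independent of $(Y_e,Y_f)$. Given it, the two inequalities have probability at most $\zeta^2c(e)c(f)$.

That run also equals the original run on the independent event $\{e,f\in H_0\}$, which has probability at least $1/4$. Summing over pairs gives
$$\mathbb P[\text{first collision at stage }i]\le4\zeta^2\,\mathbb E\sum_{\{e,f\}\in\mathcal C_i}c(e)c(f).\tag{4}$$

**Step 3: few chains can be paired.** A third leaving edge of $X$ must also be a bridge, so there are at most $n^4$ candidates for $X$. Given $H_{i+1}$ and $Z_i$, the thinning that produces $Z_{i+1}$ is fresh. Except with probability $n^{-3}$, every $Z_{i+1}$-free candidate therefore contains at most $h=7\log_2n$ landmarks of $Z_i$. The exceptional event contributes at most $1$ to the expectation in (4).

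The chain of a link inside or leaving $X$ is determined by how it splits at most $h+3$ terminals. These are the landmarks in $X$ and the outer ends of the leaving edges. A tree has fewer than $2(h+3)$ such splits, which bounds the number of chains involved.

Fix a spanning forest of $H_{i+1}$, and for each tree a closed tour that traverses every edge twice. In the cyclic sequence of link traversals, each chain occupies two blocks of consecutive entries. The tour makes at most three excursions from $X$, so those through $e$ and $f$ are cyclically adjacent. The chains of $e$ and $f$ thus have blocks within $4(h+3)$ blocks of each other.

It follows that $\mathcal C_i$ pairs each chain with $O(\log n)$ chains, possibly including itself. By $2xy\le x^2+y^2$ and (3), the right side of (4) is $O(\zeta^2n^{2\Lambda}\log n)$. Summing over stages, a collision occurs with probability $O((\zeta n^\Lambda\log n)^2)$.

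**Step 4: the last stage.** With probability at least $1-1/n$ we have $Z_L=\{s,t\}$, and then $H_L$ has at most one chain. Repeat Step 2 with a single edge. The probability that $Z_L=\{s,t\}$, there is no collision, and some edge survives stage $L$ is at most $2\zeta\cdot O(n^\Lambda)$. Lemma 13 completes the proof. ∎

### C.4 The upper bounds

*Proof of Theorem 6(a).* Put $N=\lambda^2$. Since $1-p_+\to0$, we have $N=o(\log n)$. So, uniformly in $k$,
$$P(k)=n^{-(N-k)a_++o(1)},\qquad Q(k)=n^{-ka_-+o(1)}.\tag{5}$$
Give a pair with $k$ word links the score $(N+1)Q(k)$. This satisfies the hypothesis of Proposition 12(a). By Markov's inequality, it satisfies that of (b) with
$$\theta=(N+1)^\sigma\sum_kP(k)Q(k)^\sigma=n^{-r+o(1)}.$$
Section D.3 shows that $r^*\ge\frac12+2\sigma$. So Lemma 11 supplies a guesser with $\frac12<\Lambda<r-2\sigma$. With $\eta=1/\log^2n$, both error probabilities tend to zero. ∎

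*Proof of the upper bound in Theorem 7.* We have $w(e)^{-\sigma}\le m^{2\sigma}D(e)^{-\sigma}$. Lemma 9 therefore gives $r^*\le\frac79+2\sigma$ for $\sigma\ge1/9$. Since $r^*$ is nondecreasing, $r^*\le1$ for smaller $\sigma$. ∎

*Proof of the upper bound in Theorem 8.* Put $q=(Cn\epsilon\log n)^{-9}$ with $C$ large. If $q\le n^{-2}$, query every pair. Otherwise give score $0$ to edges of $H$, score $q$ to deleted edges, and score $\infty$ to non-edges.

Run Repair with $\eta=1$ and the guesser of Lemma 9. Each stage needs to query only the at most $1/q$ pairs of weight at least $q$. Proposition 12(b) applies with $\sigma=1/9$, $\Lambda=7/9$ and $\theta=\epsilon q^{1/9}$. The failure probability is $O(1/C+1/n)$. ∎

## D Proofs: Limitations of General Reasoning

### D.1 Every algorithm contains a guesser

> **Lemma 15.** Let an algorithm have advantage $\gamma>0$ for $d$ hops. Let $\mu$ be a distribution with $\epsilon\mu\le P$ and $q\mu\le Q$. Then one can assign to each graph $F$ a list $\mathcal L(F)$ of at most $1/(q\gamma^2)$ non-edges with the following property.
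>
> If $\mathrm{dist}_G(s,t)\le d$, at most $1/(\epsilon\gamma^2)$ edges $e$ of $G$ are *missed*, meaning that $e$ separates $s$ from $t$ and $e\notin\mathcal L(G-e)$.
>
> The lists commute with relabelings that fix $s$ and $t$. They are empty if $\mu=Q$.

*Proof.* Average the algorithm over these relabelings. Let $A(G)$ be its acceptance probability. Let $A_e(G)$ be the same probability when the evidence for $e$ is drawn from $\mu$ instead. Then $A_e(G)=A_e(G-e)$.

Let $h_e(x)$ be the acceptance probability given evidence $x$ for $e$, minus $A(G)$. These functions are orthogonal projections of the output, so $\sum_e\mathbb Eh_e^2\le1/4$. Also $(A_e(G)-A(G))^2\le\mathbb E_\mu h_e^2$. This is at most $\mathbb Eh_e^2/\epsilon$ for edges, and at most $\mathbb Eh_e^2/q$ for non-edges.

So in any graph, $|A_e-A|\ge\gamma/2$ holds for at most $1/(\epsilon\gamma^2)$ edges and at most $1/(q\gamma^2)$ non-edges. Let the list consist of those non-edges. A missed edge has $A(G)-A(G-e)\ge\gamma$ and $|A_e(G)-A(G-e)|<\gamma/2$. It is therefore one of those edges. ∎

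Lists give guessers. Suppose that, for $1\le i\le h$, lists of size at most $K_i$ miss at most $F_i$ edges in every graph. Put $F_0=n$ and $K_{h+1}=n^2$. Pad each spined tree with isolated vertices, and let $s,t$ be the ends of its spine. Average the uniform guesser with the $h$ guessers that give weight $1/K_i$ to the pairs on list $i$. Charging each edge to the first list that contains it gives
$$\Phi_\sigma(n)\le(h+1)^\sigma\sum_{i=0}^hF_iK_{i+1}^\sigma.\tag{6}$$

### D.2 Short chains

*Proof of Theorem 5.* Keep a pair when its evidence $x$ satisfies $dP(x)>n^2Q(x)$, and then search. The probability of dropping an edge from a fixed path of length at most $d$, plus the probability of keeping any non-edge, is at most $z(d)$. This proves the lower bound on $\mathrm{Adv}(d)$.

For the upper bound, apply Lemma 15 with $\mu=\min\{dP,n^2Q\}/z$, where $z=z(d)$. The lists have size at most $n^2/(z\gamma^2)$ and miss at most $d/(z\gamma^2)$ edges. To get $z\gamma^2=O(1)$, it suffices to show that lists of size $n^2/64$ miss $\Omega(d)$ edges in some graph with $\mathrm{dist}(s,t)\le d$.

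Put $m=\max\{2,\lfloor(d/96)^2\rfloor\}$. Take $m$ stars with $M=\lfloor n/m\rfloor-1$ leaves each, so that $mM\ge n/2$. Let $s$ and $t$ be two of the centers. Join the stars according to a uniform labeled tree, realizing each tree edge by a uniform pair of leaves.

By Cayley's formula, the expected number of joining edges that separate $s$ from $t$ with $j$ stars on the side of $s$ is
$$\binom{m-2}{j-1}\frac{j^{j-1}(m-j)^{m-j-1}}{m^{m-2}}=\frac m{m-1}\binom mj\frac{j^j(m-j)^{m-j}}{m^m}\ge\frac1{\sqrt{2m}}.$$
At least $m/3$ values of $j$ lie in $[m/4,3m/4]$. For these, given $G-e$, the edge $e$ is uniform among $j(m-j)M^2\ge3n^2/64$ pairs. At most a third of them are listed. So the expected number of missed joining edges is at least $\sqrt m/8$.

Let $\Delta$ be the distance between the two query stars in the labeled tree. It satisfies $\mathbb P[\Delta=k]=\frac{k+1}m\mathbb P[\Delta\ge k]$ for $k\ge1$ (Meir and Moon, 1970). Hence $\mathbb E\Delta^2\le2m$, and trees with $\Delta>32\sqrt m$ contribute at most $\sqrt m/16$ to the expectation.

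So some graph with $\Delta\le32\sqrt m$ has at least $\sqrt m/16=\Omega(d)$ missed edges. In it $\mathrm{dist}(s,t)\le3\Delta\le d$, where we use $\Delta=1$ if $m=2$. ∎

**Remark (cost of extraction).** Suppose an extraction rule drops edges with probability $\psi$, keeps non-edges with probability $\varphi$, and has advantage $1-o(1)$ for $d=n$. The single edge $st$ forces $\psi\to0$. Two disjoint cliques then force $n^2\varphi\to0$, and a path forces $n\psi\to0$. Hence $z(n)\le n\psi+n^2\varphi\to0$. By (5), this requires $r\ge1+2\sigma$ when $\lambda\to\infty$.

### D.3 Trees that hide their spine

*Proof of the lower bounds in Theorem 7.* Fix $\alpha\in(0,1)$ and put $p=1/(1+\sigma)$. Define positive sequences by
$$\sum_{c\ge1}\nu_cz^c=1-(1-z)^\alpha,\qquad\sum_{m\ge1}U_mz^{m-1}=(1-z)^{-\alpha}.$$
Then $U_m=\sum_{a+c=m}\nu_cU_a$ for $m\ge2$. Also $\nu_c$ and $U_m$ are asymptotic to constant multiples of $c^{-1-\alpha}$ and $m^{\alpha-1}$.

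**The construction.** We define weights $\nu(B)$ on plane binary trees, by induction on the number of leaves. For a leaf $u$ of a binary tree $S$, let $\pi(S,u)$ be the product of $\nu(B)/2$ over the subtrees $B$ hanging off the path from the root to $u$. For trees $S$ with $m$ leaves, set
$$W(S)=\sum_u\pi(S,u)^p,\qquad\Psi_m=\sum_SW(S)^{1/p},\qquad\nu(S)=\nu_m\frac{W(S)^{1/p}}{\Psi_m}.$$
If the two subtrees at the root are $A$ and $C$, with $a$ and $c$ leaves, then
$$W(S)=2^{-p}\,W(A)W(C)\big[(\nu_c/\Psi_c)^p+(\nu_a/\Psi_a)^p\big].$$
Hence $\Psi_1=1$ and
$$\Psi_m=\frac12\sum_{a+c=m}\big[(\nu_c\Psi_a)^p+(\nu_a\Psi_c)^p\big]^{1/p}.\tag{7}$$

Now hang a sequence of binary trees $B_j$, with $m$ leaves in total, on the vertices of a path. Each hangs either on the left or on the right. Give the sequence weight $\prod_j\nu(B_j)/2$. These weights sum to $U_{m+1}$. Subdivide twice every edge between non-leaves. The result is a spined tree with at most $4m$ vertices.

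Cut the middle edge of a subdivided spine edge. This leaves subdivided copies of two binary trees $S,S'$, and the endpoints $u,v$ of the cut are ordinary leaves of them. This is a bijection between cut sequences and tuples $(S,u,S',v)$ with leaf counts $a,c\ge2$ and $a+c=m+2$. The weight of the sequence is $\pi(S,u)\pi(S',v)$.

Hölder's inequality gives $\sum_i\pi_iw_i^{-\sigma}\ge(\sum_i\pi_i^p)^{1/p}$ whenever $\sum_iw_i\le1$. Applying it for each $(S,S')$ gives
$$U_{m+1}\Phi_\sigma(4m)\ge\sum_{a+c=m+2;\ a,c\ge2}\Psi_a\Psi_c.\tag{8}$$

**Growth of $\Psi$.** Put $\kappa(x)=x^{\alpha-1}(1-x)^{-1-\alpha}$ and $h(X,Y)=(X^p+Y^p)^{1/p}-X-Y\ge0$. For $\tau>0$, define
$$I=\frac12\int_0^1h\big(\kappa(x)x^\tau,\ \kappa(1-x)(1-x)^\tau\big)\,dx-\int_0^1\kappa(x)(1-x^\tau)\,dx.$$
We claim that $I>0$ implies $r^*(\sigma)\ge\alpha+2\tau$.

Substitute $U_aa^\tau$ for each $\Psi_a$ on the right of (7), subtract $U_mm^\tau$, and divide by $m^\tau$. The result is
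$$\frac12\sum_{a+c=m}h\big(\nu_cU_a(a/m)^\tau,\ \nu_aU_c(c/m)^\tau\big)-\sum_{a+c=m}\nu_cU_a\big(1-(a/m)^\tau\big).$$
After multiplication by $m$, its limit inferior is at least a positive constant times $I$. For the first sum this is Fatou's lemma. The second is a Riemann sum dominated by a multiple of the integrable function $x^{\alpha-1}(1-x)^{-\alpha}$.

So the expression is positive for large $m$. Since (7) is monotone and homogeneous, induction gives $\Psi_m=\Omega(U_mm^\tau)$. Then (8) gives $\Phi_\sigma(4m)=\Omega(m^{\alpha+2\tau})$, which proves the claim.

To evaluate $I$, put $y=x/(1-x)$. Then $\kappa(x)\,dx=y^{\alpha-1}dy$ and $\kappa(1-x)/\kappa(x)=y^{-2\alpha}$. We use the standard integral
$$\int_0^\infty y^{\alpha-1}\log(1+y^{-\beta})\,dy=\frac\pi{\alpha\sin(\pi\alpha/\beta)}\qquad(\beta>\alpha).\tag{9}$$
We also use the identity
$$(X^p+Y^p)^{1/p}=Xf^{-\sigma}+Y(1-f)^{-\sigma},\qquad f=\frac{X^p}{X^p+Y^p}.\tag{10}$$

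**The sine bound.** By (10) and the symmetry $x\mapsto1-x$, we have $I=\int_0^1\kappa(x)\,(x^\tau f(x)^{-\sigma}-1)\,dx$, where $f(x)+f(1-x)=1$. Apply $e^z-1\ge z$, and then Gibbs' inequality to each pair $\{x,1-x\}$. With (9), this gives
$$I\ge\sigma\int_0^1\kappa\log(1+y^{-2\alpha})\,dx-\tau\int_0^1\kappa\log(1+y^{-1})\,dx=\frac\pi\alpha\Big(\sigma-\frac\tau{\sin\pi\alpha}\Big).$$
Every $\tau<\sigma\sin\pi\alpha$ therefore works, and $r^*(\sigma)\ge\alpha+2\sigma\sin\pi\alpha$.

**The critical ratio.** Take $\sigma=1/7$ and $\tau=\vartheta(1-\alpha)$, where $1/2<\vartheta<g(1/7)$. Let $\alpha\to1$. By (9), the second integral in $I$ is at most $\tau\pi/(\alpha\sin\pi\alpha)$, which tends to $\vartheta$. By Fatou's lemma and (10), the first term has limit inferior at least
$$\frac12\int_0^1h\big((1-x)^{-2},x^{-2}\big)\,dx=\int_0^\infty\big[(1+y^{-2p})^\sigma-1\big]dy=g(1/7).$$
So $I>0$ for $\alpha$ near $1$, and $r^*(1/7)\ge\alpha+2\vartheta(1-\alpha)>1$. Monotonicity extends this to all $\sigma\ge1/7$. ∎

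### D.4 The remaining lower bounds

*Proof of Theorem 6(b).* Suppose an algorithm has advantage at least $\gamma>0$ for all large $n$. Put $N=\lambda^2$.

First apply Lemma 15 with $\mu=Q$. We may take $\epsilon=n^{-Na_+}$, since $p_+\ge p_-$ gives $P(k)/Q(k)\ge(1-p_+)^N$. The lists are empty, so a path on $n$ vertices gives $n-1\le n^{Na_+}/\gamma^2$. Hence $r\ge1$.

Next, for each $k=1,\dots,N$, apply the lemma with the point mass at $k$. This gives $F_k=1/(\gamma^2P(k))$ and $K_k=1/(\gamma^2Q(k))$. By (5), (6) and the bound $F_0=n\le n^{Na_++o(1)}$,
$$\Phi_\sigma(n)\le n^{r+a_++o(1)}+n^{2\sigma+o(1)}.$$
Since $r^*(\sigma)>2\sigma$, it follows that $r^*(\sigma)\le r+\limsup a_+$. ∎

*Proof of the lower bound in Theorem 8.* Suppose $K$ queries suffice at deletion rate $\epsilon$, and put $q=1/(10K)$. Consider evidence with three values, *sure*, *doubtful* and *absent*, with laws $P=(1-\epsilon,\epsilon,0)$ and $Q=(0,q,1-q)$.

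Run the query algorithm with $H$ equal to the set of sure pairs. Answer a query positively unless the pair is absent. All answers are correct with probability at least $0.9$, so this test has advantage at least $0.6$. Lemma 15, with the point mass at *doubtful*, gives lists of size $O(K)$ that miss $O(1/\epsilon)$ edges.

Suppose $K\le(n\epsilon)^7n^{o(1)}$ held for every $\epsilon=2^i/n\le1/2$. Then (6) would give $\Phi_{1/7}(n)\le n^{1+o(1)}$. This contradicts $r^*(1/7)>1$. ∎
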